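\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Nonnegative response functions and Billock and Tsou's illusions]
{On the reproducibility of Billock and Tsou's illusions via neural fields with a nonnegative response function}
\author{Claude}
\date{Autonomous unpublished manuscript}

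\begin{abstract}
Tamekue, Prandi and Chitour showed that, for several classes of response functions, an Amari-type neural field does not produce the illusory rings that Billock and Tsou observed next to a localized funnel pattern. They asked for a proof that nonnegative response functions fail as well. We study this question below the contraction threshold, for a difference-of-Gaussians kernel with variance ratio $\rho$ and inhibitory weight $\kappa$. Reproduction is taken to mean that black and white rings occur arbitrarily far from the stimulus. If $\kappa\rho\ge1$, which is exactly when the critical wavenumber of the model is real, we prove the expected statement in a stronger form: for every nonnegative response function vanishing at $0$ and every bounded input, firing stops at a fixed distance from the stimulus. If $\rho$ is an integer, the response function $\max(0,\min(1,\alpha s))$ fails to reproduce the illusion for every $\kappa$. The statement is nevertheless false in general. If $\rho$ is within $1/10$ of a half-integer, this same function produces infinitely many alternating rings for an open set of very small couplings and inhibitory weights.

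\smallskip\noindent\textbf{MSC codes.} 92C20, 35B36, 45G10, 45M05.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Geometric illusions give indirect information on the lateral connections of the primary visual cortex (V1), and neural field equations are a standard way to interpret them. Ermentrout and Cowan \cite{EC}, and later Bressloff \emph{et al.} \cite{BCGTW}, explained hallucinated funnels (fans) and tunnels (concentric rings) as stripes of cortical activity created by a Turing instability. For illusions caused by a stimulus, Nicks \emph{et al.} \cite{Nicks} derived amplitude equations near that instability. Tamekue, Prandi and Chitour \cite{TPC22,TPC23,TPC24} work below it, where each input determines a single stable output, and read the illusion from the sign of this output. Bolelli and Prandi \cite{BP} extended their approach to flickering inputs. We adopt the setting of \cite{TPC24}.

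\subsection{The experiments of Billock and Tsou}
In \cite{BT}, observers look at a funnel pattern that covers only the centre, or only the periphery, of the visual field, while the empty part flickers. They report rings in the empty part. In cortical coordinates, horizontal stripes presented on a half-plane thus induce vertical stripes on the other half-plane. As in \cite{TPC24}, the flicker is not modeled here.

\subsection{Neural field model, strategy, and results}
The membrane potential $a$ evolves according to the Amari-type equation \cite{Amari}
\begin{equation}\label{NF}\tag{NF}
\partial_ta+a=\mu\,\omega*f(a)+I\qquad\text{on }\R^2 .
\end{equation}
Here $I$ is the sensory input, $f$ is the response function, and $\omega$ is a Gaussian of variance $\sigma_1^2$ minus $\kappa$ times a Gaussian of variance $\sigma_2^2=\rho\sigma_1^2$. When $\mu$ is below a threshold $\mu_0$, there is a unique bounded stationary state.

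The main results of \cite[Section~4]{TPC24} identify response functions that do not reproduce the experiment. These are the linear ones and, within the family
\[
f_{m,\alpha}(s)=\max(-m,\min(1,\alpha s)),\qquad m\ge0,\ \alpha>0,
\]
the odd ones (for $\mu<\mu_0/2$) and those for which the output stays in the linear range. Simulations \cite[Fig.~8]{TPC22} indicate that the nonnegative functions $f_{0,\alpha}$ fail too. This is case (NL1) of \cite{TPC24}. It is posed there as an open question \cite[Section~6]{TPC24}, and we know of no later result on it. The earlier arguments do not apply: $f_{0,\alpha}$ is not odd, and its corner at $0$ prevents linearization, however small the output is.

We prove three results. Reproduction is meant in the sense of Definition~\ref{def:rep}, which asks for black and white rings arbitrarily far from the stimulus.
\begin{enumerate}
\item Let $\kappa\rho\ge1$ and $\mu\le\mu_0$. For every nonnegative response function (Definition~\ref{def:f}) and every bounded input, the output is entirely white beyond a distance $R(\sigma_1,\sigma_2)$ from the stimulus (Theorem~\ref{thm:A}). This settles the question for all the kernels for which the critical wavenumber $q_c$ of \cite{TPC24} is real.
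\item Let $\rho$ be an integer. If $\kappa\rho\ge1$, the output is white far from the stimulus for all $\mu$ below the Turing threshold $\mu_c$. For every $\kappa$ and every $\mu<\mu_0$, the function $f_{0,\alpha}$ does not reproduce the experiment, and we determine exactly when its output is eventually white (Theorem~\ref{thm:B}).
\item Let $\dist(\rho,\Z)\ge2/5$. For an open set of very small $\kappa$ and $\mu<\mu_0$, the function $f_{0,\alpha}$ does reproduce the experiment (Theorem~\ref{thm:C}). So the expected statement fails if every $\kappa>0$ is allowed.
\end{enumerate}

The first two results rest on repeatedly improving a bound on the ratio between the firing rate and one of its local averages. This idea comes from the oscillation theory of delay difference equations \cite{EZ,LPS}. We apply it with a convolution in place of the shift, after comparing $\omega$ with a polynomial in one positive kernel. That rectification and inhibition can silence part of a network is familiar from the explicitly solvable ring model \cite{BBS}. For the third result, we show that a complex mode decays more slowly than the real ones and that it is excited. We then use Landau's theorem, in the classical way, to force sign changes. Expansions over complex poles were used for linear response functions in \cite{TPC23,TPC24,BP}.

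Section~\ref{s:ass} fixes the assumptions, and Section~\ref{s:prel} studies a convolution inequality. The three theorems are proved in Section~\ref{s:main}. Section~\ref{s:concl} lists what remains open, and Appendix~\ref{s:app} contains two technical proofs.

\subsection{General notations}
We write $s_\pm=\max(\pm s,0)$, and $N^{*n}$ for the $n$-th convolution power of $N$. The centred Gaussian densities of variance $t$ on $\R$ and $\R^2$ are $\phi_t$ and $G_t(x)=\phi_t(x_1)\phi_t(x_2)$. The \emph{profile} of a radial kernel $k$ on $\R^2$ is the function $\mathsf k$ such that $k(x)=\mathsf k(s)/2\pi$, where $s=|x|^2/2$. Thus $\|k\|_1=\int_0^\infty|\mathsf k|$, and $G_t$ has profile $e^{-s/t}/t$. The \emph{dilation} of $k$ by $t>0$ is the kernel with profile $t\,\mathsf k(ts)$.

\section{Assumptions on the parameters and modeling of the stimulus}\label{s:ass}

\subsection{Parameters of the equation}
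As in \cite{TPC24}, the coupling kernel is
\[
\omega=G_{\sigma_1^2}-\kappa G_{\sigma_2^2},\qquad \rho:=\sigma_2^2/\sigma_1^2>1,\qquad 0<\kappa<\rho .
\]
It is positive at the origin and negative outside a disc.

\begin{definition}\label{def:f}
A \emph{nonnegative response function} with slope $\alpha>0$ is a non-decreasing $\alpha$-Lipschitz function $f:\R\to[0,\infty)$ with $f(0)=0$.
\end{definition}

Such a function satisfies $0\le f(s)\le\alpha s_+$. We set
\[
\beta:=\mu\alpha,\qquad \mu_0:=\frac1{\alpha\|\omega\|_1},\qquad
\Lambda:=\max_{z>0}(z-\kappa z^\rho)=\Big(1-\frac1\rho\Big)(\kappa\rho)^{-\frac1{\rho-1}} .
\]
The Fourier transform of $\omega$ is $\widehat\omega(\xi)=z-\kappa z^\rho$ with $z=e^{-2\pi^2\sigma_1^2|\xi|^2}\in(0,1]$. The critical wavenumber, given by $q_c^2=\log(\kappa\rho)/(2\pi^2(\sigma_2^2-\sigma_1^2))$, is real if and only if $\kappa\rho\ge1$. In that case $\Lambda=\max\widehat\omega$, and the Turing threshold is $\mu_c=1/(\alpha\Lambda)\ge\mu_0$.

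Given a bounded measurable input $I$, a \emph{stationary state} is a bounded measurable function $a$ that satisfies, at every point,
\begin{equation}\label{SS}\tag{SS}
a=I+\mu\,\omega*f(a).
\end{equation}
For $\mu<\mu_0$ the right-hand side is a contraction for the supremum norm, so there is exactly one stationary state.

\subsection{The stimulus and the after-image}
The retino-cortical map $re^{i\theta}\mapsto(\log r,\theta)$ sends a funnel localized at the fovea to
\[
I_L(x)=\cos(2\pi\lambda x_2)\one_{\{x_1\le\theta_L\}},\qquad\lambda>0 .
\]
The peripheral funnel is obtained by a reflection and needs no separate treatment. For $\mu<\mu_0$, the corresponding stationary state $a_L$ is $1/\lambda$-periodic in $x_2$, by uniqueness. Following \cite{TPC24}, a point is \emph{black} if $a_L>0$ there and \emph{white} otherwise. In that paper, reproduction means that the unstimulated half-plane carries a pattern of vertical stripes. We formalize this as follows, allowing the stripes to bend.

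\begin{definition}\label{def:rep}
A \emph{ring} is a curve $\{x_1=\varphi(x_2)\}$ with $\varphi$ continuous and $1/\lambda$-periodic. The function $f$ \emph{reproduces the experiment} if every half-plane $\{x_1>t\}$ contains an entirely black ring and an entirely white ring.
\end{definition}

A change of length unit and a translation reduce everything to $\sigma_1=1$ and $\theta_L=0$. We use this normalization in Section~\ref{s:prel} and in all proofs, so that $\omega=G_1-\kappa G_\rho$.

\section{Preliminary results on a convolution inequality}\label{s:prel}

Where $I\le0$, the firing rate $u=f(a)$ of a stationary state satisfies $0\le u\le(\beta\omega*u)_+$. This motivates the following notion.

\begin{definition}
A kernel $k\in L^1(\R^2)$ is \emph{confining} if there is a radius $R_0$ with the following property. If $S\subset\R^2$ and a bounded measurable $u\ge0$ satisfies $u\le(k*u)_+$ outside $S$, then $u(x)=0$ whenever $\dist(x,S)>R_0$.
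\end{definition}

Dilations preserve this property. Moreover, if $k$ is confining and $k'\le ck$ with $0\le c\le1$, then $k'$ is confining with the same radius.

\begin{lemma}\label{lem:iter}
Let $n\ge2$ be an integer, and let $A,B>0$ satisfy $\max_{z>0}(Az-Bz^n)<1$. If $N\ge0$ is integrable with compact support, then $AN-BN^{*n}$ is confining. The kernel $AG_1-BG_n$ is also confining.
\end{lemma}

\begin{proof}
Let $N$ be supported in $\{|x|\le r\}$, and let $\Gamma<1$ be the maximum in the statement. Suppose that $u\le\gamma N*u$ at distance $>d$ from $S$, for some $\gamma>0$. This holds for $(\gamma,d)=(A,0)$. Convolving with $N^{*j}$ gives $N^{*j}*u\le\gamma N^{*(j+1)}*u$ at distance $>d+jr$. At distance $>d+(n-1)r$ we therefore have $N^{*n}*u\ge\gamma^{1-n}N*u$, and so
\[
u\le\gamma'N*u,\qquad\gamma':=(A-B\gamma^{1-n})_+ .
\]
Taking $z=1/\gamma$ shows that $\gamma'\le\Gamma\gamma$. After a number of steps depending only on $A,B,n$, we reach $\gamma^{n-1}\le B/A$, and then $\gamma'=0$.

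For the second claim, choose $B'\in(0,B)$ such that $(A,B')$ still satisfies the assumption. Choose $r$ such that $AG_1\le(B-B')G_n$ for $|x|>r$, and set $N=G_1\one_{\{|x|\le r\}}$. Then
\[
AG_1-BG_n\le AN-B'G_n\le AN-B'N^{*n}.\qedhere
\]
\end{proof}

We next compare $\omega$ with the borderline kernel, for which $\kappa\rho=1$. Set
\[
K_\rho:=\frac{G_1-\rho^{-1}G_\rho}{1-\rho^{-1}},\qquad\tau:=\frac{\rho-1}{\rho+1},\qquad
J(\tau):=1+2e^{-5/3}\Big(\frac{\sinh(5\tau/3)}\tau-\cosh\frac{5\tau}3\Big).
\]
The dilation of $K_\rho$ by $1+\tau$ has profile $e^{-s}k_\tau(s)$, where
\begin{equation}\label{eq:ktau}
k_\tau(s)=2\cosh\tau s-(1+\tau^2)\frac{\sinh\tau s}{\tau}.
\end{equation}
The nonconstant terms in the power series of $J$ are negative. Hence $J$ decreases on $(0,1]$, and one computes
\begin{equation}\label{eq:J}
J(1/3)>1.2245>1/0.817,\qquad J(1/2)>1.188,\qquad J(3/5)>1.156,\qquad J(1)>0 .
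\end{equation}

\begin{lemma}\label{lem:red}
If $\kappa\rho\ge1$, then $\omega\le cK_\rho$ for some $c$ with $0<c\le\|\omega\|_1/J(\tau)$.
\end{lemma}

\begin{proof}
The profile of the dilation of $\omega$ by $1+\tau$ is a positive multiple of
$e^{-s}\big(\cosh\tau s-\frac{\rho+\kappa}{\rho-\kappa}\sinh\tau s\big)$.
The fraction increases with $\kappa$. This profile can therefore be written $e^{-s}(ck_\tau(s)-c'\sinh\tau s)$ with $c>0$ and $c'\ge0$, whence $\omega\le cK_\rho$.

To bound $\|\omega\|_1$ from below, integrate the profile against $\sgn(5/3-s)$. Since
\[
\int_t^\infty e^{-s}k_\tau(s)\,ds=e^{-t}\Big(\cosh\tau t-\frac{\sinh\tau t}\tau\Big),
\]
the first term contributes $cJ(\tau)$. The second contributes a nonnegative amount, because $\sinh(\tau s)/s$ is positive and increasing and
$\int_0^\infty se^{-s}\sgn(5/3-s)\,ds=1-\frac{16}3e^{-5/3}<0$.
\end{proof}

\begin{proposition}\label{pro:conf}
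If $\kappa\rho\ge1$, then $\omega/\|\omega\|_1$ is confining, with a radius depending only on $\rho$.
\end{proposition}

\begin{proof}
\emph{Case $1<\rho\le2$.} Here $\tau\le1/3$. By Lemma~\ref{lem:red} and \eqref{eq:J}, it suffices that $0.817K_\rho$ be confining. This is Lemma~\ref{lem:small}.

\emph{Case $2<\rho\le4$.} Let $n\in\{2,3\}$ satisfy $n<\rho\le n+1$. Set $\vartheta=n(1-1/\rho)>n-1$ and $z_0=\rho^{2/\vartheta}n^{-1/(n-1)}$. With $Z=(G_n/G_1)^{1/(n-1)}=n^{-1/(n-1)}e^{s/n}$, we have
\[
K_\rho=G_1\,\psi(Z),\qquad \psi(z):=\frac n\vartheta\big(1-(z/z_0)^\vartheta\big).
\]
The function $z\psi(z)$ is largest at $z_*=z_0(1+\vartheta)^{-1/\vartheta}$, where it equals
$\Gamma=nz_0(1+\vartheta)^{-1-1/\vartheta}$.
As a function of $z^{n-1}$, $\psi$ is concave and decreasing. It thus lies below its tangent $A-Bz^{n-1}$ at $z_*$, and $A,B>0$. This gives $K_\rho\le AG_1-BG_n$. The concave function $Az-Bz^n$ is tangent to $z\psi(z)$ at $z_*$, so its maximum is also $\Gamma$. By Lemmas~\ref{lem:iter} and~\ref{lem:red}, it remains to check that $\Gamma<J(\tau)$. The function
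\[
\vartheta\log\Gamma=\vartheta\,\frac{n-2}{n-1}\log n-2\log\Big(1-\frac\vartheta n\Big)-(1+\vartheta)\log(1+\vartheta)
\]
is convex in $\vartheta\in[n-1,n)$, and it vanishes at $\vartheta=n-1$. Hence $\Gamma$ is at most the larger of $1$ and its value at $\rho=n+1$. For $n=2$ and $n=3$, that value is, respectively,
\[
3^{3/2}(7/3)^{-7/4}<1.18<J(1/2),\qquad 3^{1/2}\,4^{8/9}(13/4)^{-13/9}<1.09<J(3/5).
\]
Since $\tau\le1/2$ in the first case and $\tau\le3/5$ in the second, $\Gamma<J(\tau)$.

\emph{Case $\rho>4$.} Let $n=\lfloor\rho\rfloor$. Integrating the profile of $\omega$ against $\sgn(\rho\log2-s)$ gives $\|\omega\|_1\ge1-2^{1-\rho}\ge1-2^{1-n}$. Since $G_\rho\ge(n/\rho)G_n$, we have $\omega\le G_1-BG_n$ with $B=n/(n+1)^2$. By Bernoulli's inequality and $n\ge4$,
\[
\max_{z>0}(z-Bz^n)=\Big(1-\frac1n\Big)\Big(1+\frac1n\Big)^{\frac2{n-1}}<1-\frac{n-2}{n^2}\le1-2^{1-n}.
\]
Lemma~\ref{lem:iter} therefore applies to $(G_1-BG_n)/(1-2^{1-n})$.
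\end{proof}

\section{Modeling Billock and Tsou's experiments with a nonnegative response function}\label{s:main}

\subsection{Unreproducibility: kernels with a real critical wavenumber}

\begin{theorem}\label{thm:A}
Assume that $\kappa\rho\ge1$. There is $R>0$, depending only on $\sigma_1$ and $\sigma_2$, with the following property. Let $f$ be a nonnegative response function, let $\mu\le\mu_0$, and let $a$ be a stationary state for a bounded input $I$. Then
\begin{equation}\label{eq:white}
a(x)\le0\qquad\text{whenever}\qquad\dist(x,\{I>0\})>R .
\end{equation}
The inequality $a(x)\le 0$ is strict unless $f(a)=0$ almost everywhere.
\end{theorem}

\begin{proof}
Let $u=f(a)$ and $S=\{I>0\}$. Outside $S$ we have $u\le\alpha a_+\le(\beta\omega*u)_+$, and $\beta\le1/\|\omega\|_1$. By Proposition~\ref{pro:conf}, $u$ vanishes at distance $>R_0$ from $S$. Choose $\Theta$ such that $K_\rho<0$, and hence $\omega<0$, for $|x|>\Theta$. If $\dist(x,S)>R:=R_0+\Theta$, then $\omega(x-y)<0$ wherever $u(y)\ne0$. Both claims follow from \eqref{SS}.
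\end{proof}

The theorem also constrains the functions $f_{m,\alpha}$ with small $m>0$.

\begin{corollary}
Assume that $\kappa\rho\ge1$ and $\mu<\mu_0$. Then no nonnegative response function reproduces the experiment. Moreover, there is $C$ such that, for all small $m>0$, the stationary state for $I_L$ and $f_{m,\alpha}$ is negative on the strip
$C\le x_1-\theta_L\le\sigma_2\sqrt{2\log(1/m)}-C$.
\end{corollary}

\begin{proof}
The half-plane $\{x_1>R\}$ is white, which proves the first claim. Let $a^m$ be the stationary state for $f_{m,\alpha}$. The function $u=f_{0,\alpha}(a^0)$ is periodic in $x_2$ and vanishes for $x_1>R_0$. It is not zero almost everywhere, since otherwise $a^0=I_L$ and $u=f_{0,\alpha}(I_L)$. As $\omega\le-\kappa G_\rho/2$ outside a disc, there are $c,C'>0$ such that $a^0(x)\le-c\,e^{-(x_1+C')^2/2\rho}$ for large $x_1$. On the other hand, \eqref{SS} gives $\|a^m-a^0\|_\infty\le m\mu\|\omega\|_1/(1-\mu/\mu_0)$. Comparing these two bounds proves the second claim.
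\end{proof}

\begin{remark}\label{rmk:R}
For $\rho=2$ and $\kappa=1.2$, values used in the simulations of \cite{TPC24}, one may take $R=2.5\,\sigma_1$ in \eqref{eq:white}. Indeed, $\|\omega\|_1=0.52$ and $\omega\le0.4\,G_1$, so $u\le0.77\,G_1*u+u\one_S$ everywhere. Convolve with $G_1$ and use $G_1=2e^{-|x|^2/4}G_2$. At distance $d\ge2.5$ from $S$ this gives
\[
G_1*u\le(0.77+2e^{-d^2/4})\,G_2*u\le1.19\,G_2*u ,
\]
so that $\omega*u\le0$. This radius is about half the critical wavelength $1/q_c\approx4.75\,\sigma_1$.
\end{remark}

\subsection{Unreproducibility: integer variance ratios}

\begin{theorem}\label{thm:B}
Assume that $\rho$ is an integer, and let $\kappa\in(0,\rho)$.
\begin{itemize}
\item[i.] If $\mu\alpha\Lambda<1$, then \eqref{eq:white} holds for every nonnegative response function with slope $\alpha$, every bounded input and every stationary state, with $R$ depending only on $\omega$ and $\mu\alpha$. When $\kappa\rho\ge1$, this covers all $\mu<\mu_c$.
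\item[ii.] If $\mu\alpha\Lambda\ge1$, $\mu<\mu_0$ and $f=f_{0,\alpha}$, then
\[
a_L(x_1,x_2)+a_L\big(x_1,x_2+\tfrac1{2\lambda}\big)>0\qquad\text{on }\R^2,
\]
and there is no white ring.
\end{itemize}
In particular, $f_{0,\alpha}$ does not reproduce the experiment for any $\mu<\mu_0$.
\end{theorem}

\begin{proof}
Write $n=\rho$. In case i, $\beta\omega$ is confining by Lemma~\ref{lem:iter}, and we conclude as for Theorem~\ref{thm:A}.

In case ii, let $u=f_{0,\alpha}(a_L)$, $x'=x+(0,\frac1{2\lambda})$ and $U(x)=u(x)+u(x')$. Since $I_L(x')=-I_L(x)$,
\[
\alpha\big(a_L(x)+a_L(x')\big)=\beta\,\omega*U(x).
\]
For all real $s,s'$ we have $\min(1,s+s')\le f_{0,1}(s)+f_{0,1}(s')\le\max(1,s+s')$. Hence
\[
\min(1,\beta\omega*U)\le U\le\max(1,\beta\omega*U).
\]
As $\beta\|\omega\|_1<1$, the upper bound forces $U\le1$. Then $\beta\omega*U<1$, and the lower bound gives $g:=U-\beta\omega*U\ge0$.

The polynomial $1-\beta z+\beta\kappa z^n$ is positive on $[0,1]$ because $\beta\widehat\omega<1$. It has a positive root because $\beta\Lambda\ge1$. Call this root $1/\gamma$, so that $\gamma<1$. Then
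\[
1-\beta z+\beta\kappa z^n=(1-\gamma z)\Big(1-\sum_{j=1}^{n-1}c_jz^j\Big),\qquad c_j=\beta\kappa\gamma^{j-n}>0,
\]
and taking $z=1$ shows that $\sum c_j<1$. Replace $z$ by convolution with $G_1$ and invert both factors by Neumann series. This yields $U=g+L*g$, where $L$ is integrable and $L\ge\gamma G_1>0$. As before, $U$ is not zero almost everywhere, so neither is $g$. Therefore $\beta\omega*U=L*g>0$.

Finally, let $\{x_1=\varphi(x_2)\}$ be a ring. The continuous function $\varphi(x_2+\frac1{2\lambda})-\varphi(x_2)$ has mean zero, so it vanishes somewhere. The ring thus contains a pair $x,x'$, and one of these two points is black.
\end{proof}

\subsection{Reproducibility: weak inhibition and nearly half-integer ratios}\label{ss:C}

\begin{theorem}\label{thm:C}
Assume that $\dist(\rho,\Z)\ge2/5$. Fix $\sigma_1,\alpha,\lambda>0$, and let $f=f_{0,\alpha}$. There is $\beta_0\in(0,1)$ such that, if
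\begin{equation}\label{eq:regime}
0<\beta=\mu\alpha<\beta_0,\qquad\kappa=\frac{\pi^2b\,\beta^{\rho-1}}{\log(1/\beta)},\qquad0.56\le b\le0.58,
\end{equation}
then $\mu<\mu_0$, and there are $\theta_L<t_1<t_2<\cdots$ with $t_k\to\infty$ and
\[
(-1)^ka_L(t_k,x_2)>0\qquad\text{for all }k\ge1\text{ and }x_2\in\R .
\]
In particular, $f_{0,\alpha}$ reproduces the experiment.
\end{theorem}

We first set up an averaged equation and then state three lemmas. Write
\[
\beta=e^{-p^2/2},\qquad\delta=\kappa\beta^{1-\rho}=2\pi^2b/p^2,\qquad\varepsilon=2\pi^2/p^3 .
\]
Throughout, $p$ is large. The constants $c,C>0$ depend only on $\rho,\alpha,\lambda$. The symbol $o(1)$ refers to $p\to\infty$ and is uniform in $b$ and in the space variables. Note that $\beta\|\omega\|_1\le2\beta<1$.

Let $a=a_L$ and $u=f(a)\in[0,1]$. A bar denotes the mean in $x_2$, and $x$ now stands for $x_1$. Define
\begin{gather*}
v(x)=e^{px}\bar u(x),\qquad P(x)=\phi_1(x-p),\qquad Q(x)=\phi_\rho(x-\rho p),\\
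F=v-P*v,\qquad g=F+\delta\,Q*v,\qquad h=-F\one_{\{x>0\}} .
\end{gather*}
Since $P=\beta e^{px}\phi_1$ and $\delta Q=\beta\kappa e^{px}\phi_\rho$, averaging \eqref{SS} gives
\begin{equation}\label{eq:abar}
\alpha e^{px}\bar a=P*v-\delta\,Q*v .
\end{equation}
We have $\alpha|a-I_L|\le2\beta$. For $x<0$, both $F$ and $g$ are therefore of the form $e^{px}(c_0+O(\beta))$, where $c_0>0$ is the mean of $f(\cos(\cdot))$. For $x>0$ we have $u=\alpha a_+$ and $\alpha a_-\le\beta\kappa G_\rho*u$. Consequently,
\begin{equation}\label{eq:gh}
g=\alpha e^{px}\,\overline{a_-}\quad\text{for }x>0,\qquad g\ge0,\qquad0\le h\le\delta\,Q*v .
\end{equation}

Inverting $\bar u\mapsto\bar u-\beta\phi_1*\bar u$ by a Neumann series gives
\begin{equation}\label{eq:ren}
P*v=E*F,\qquad E(t):=\sum_{k\ge1}\phi_k(t-kp)=e^{pt}\sum_{k\ge1}\beta^k\phi_k(t).
\end{equation}
These two expressions show that $E(t)\le Ce^{-|t|/p}$ for $t\le p$. For $t>0$, the function $k\mapsto\phi_k(t-kp)$, extended by $0$ to $k\le0$, is a Schwartz function. Poisson summation and the formula $\int_0^\infty\phi_k(t)e^{-kz^2/2}dk=e^{-tz}/z$ give
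\begin{equation}\label{eq:poisson}
E(t)=\sum_{j\in\Z}\frac{e^{-\xi_jt}}{p+\xi_j}\quad(t>0),\qquad\xi_j:=\sqrt{p^2+4\pi ij}-p .
\end{equation}
Here $\xi_0=0$, $\xi_{-j}=\overline{\xi_j}$ and $|p+\xi_j|\ge p$. For $j\ge1$, the real parts $r_j=\Re\xi_j$ increase with $j$ and satisfy
\begin{equation}\label{eq:rj}
r_j\ge c\min(j^2/p^3,\sqrt j),\qquad r_j/\varepsilon\to j^2\ \text{ for fixed }j .
\end{equation}
In particular $E$ is bounded. So is $v$, since $v\le P*v\le\|E\|_\infty\int_{-\infty}^0F$ for $x>0$.

The characteristic function of the averaged equation is
\[
\Delta(\zeta):=1-\int_\R e^{\zeta t}(P-\delta Q)(t)\,dt=1-e^z+\delta e^{\rho z},\qquad z=p\zeta+\zeta^2/2 .
\]
By the implicit function theorem, it vanishes at $z_j=2\pi ij+\delta e^{2\pi ij\rho}+O(\delta^2)$ for $j=0,1$. The corresponding zeros are
\[
\zeta_j=\sqrt{p^2+2z_j}-p=\frac{z_j}p-\frac{z_j^2}{2p^3}+O(p^{-5}).
\]
The zero $\zeta_0$ is real, and by local uniqueness $\Delta$ does not vanish on $[0,\zeta_0)$. We have
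\begin{equation}\label{eq:roots}
\zeta_0=(b+o(1))\varepsilon,\qquad\Re\zeta_1=(1+b\cos2\pi\rho+o(1))\varepsilon,\qquad0<\Re\zeta_1<\zeta_0 .
\end{equation}
The last inequality holds because $b(1-\cos2\pi\rho)\ge0.56\,(1+\cos\frac\pi5)>1.01$. This is the only use of the assumption on $\rho$.

Thus the oscillating mode decays more slowly than the real one. To show that it is excited, we introduce, for $j=0,1$, the amplitudes
\[
A_j(X)=\int_{-\infty}^Xe^{-\xi_j(X-y)}F(y)\,dy,\qquad
\widetilde A_j(X)=\int_{-\infty}^Xe^{-\zeta_j(X-y)}g(y)\,dy .
\]
We also set $e_p(t)=e^{-|t|/p}$. Note that $A_0(0)=(c_0+o(1))/p$.

\begin{lemma}\label{lem:amp}
For $0\le Y\le X$ and $j=0,1$, the following hold.
\begin{itemize}
\item[i.] $0<e_p*v(X)\le CA_0(X)$ and $e_p*h(X)\le C\delta A_0(X)$.
\item[ii.] $|\widetilde A_j(X)-A_j(X)|\le o(1)A_0(X)$.
\item[iii.] $A_0(X)\le A_0(Y)\le(1+o(1))e^{\zeta_0(X-Y)}A_0(X)$.
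\end{itemize}
\end{lemma}

\begin{proof}
We have $A_0=w*v$ with $w(t)=\one_{\{t\ge0\}}-\int_{-\infty}^tP$. This function is nonnegative for $t\ge0$ and at least $1/2$ on $[0,p]$. It also satisfies $|w(t)|\le Ce^{-2|t|/p}$ and $\int_{-\infty}^0|w|e^{|t|/p}dt=o(1)$. Hence $e_p*w\ge cp\,e_p$, and so $e_p*A_0\ge cp\,e_p*v$.

On the other hand, $A_0(y)\le A_0(X)$ for $y\ge X$, and $A_0(y)\le A_0(X)+\int_y^Xh$ for all $y<X$. Therefore
\[
cp\,e_p*v(X)\le e_p*A_0(X)\le2pA_0(X)+p\,e_p*h(X).
\]
Since $e_p*Q\le Ce_p$, \eqref{eq:gh} gives $e_p*h\le C\delta\,e_p*v$. As $\delta\to0$, item i follows.

Let $(\zeta,\delta')$ be $(\xi_j,0)$ or $(\zeta_j,\delta)$, and set $d(t)=e^{\zeta t}(P-\delta'Q)(t)-P(t)$. The corresponding amplitude, $A_j$ or $\widetilde A_j$, is the convolution of $v$ with
\begin{equation}\label{eq:window}
e^{-\zeta t}\Big(w(t)-\int_{-\infty}^td\Big).
\end{equation}
In both cases $\int_\R d=0$ and $p\zeta\to2\pi ij$. Substituting $t=p+y$ in $P$ and $t=\rho p+y$ in $Q$, dominated convergence gives $\int e^{2|t|/p}|d|=o(1)$. Thus $|\int_{-\infty}^td|\le o(1)e^{-2|t|/p}$. So in both cases \eqref{eq:window} differs from $e^{-2\pi ijt/p}w(t)$ by at most $o(1)e_p(t)$. Together with item i, this proves item ii.

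Finally, $A_0'=-h\le0$ on $(0,\infty)$, while $e^{\zeta_0X}\widetilde A_0(X)$ is non-decreasing because $g\ge0$. Item iii now follows from item ii.
\end{proof}

The next estimate is the main step. Its proof is given in Appendix~\ref{ss:key}.

\begin{lemma}\label{lem:key}
Suppose that $X=1/\varepsilon$, or that $X\ge1/\varepsilon$ and $\bar a(X)\le0$. Then $|A_1(X)|\ge cA_0(X)$.
\end{lemma}

The last lemma shows that the dependence on $x_2$ fades faster than the two modes.

\begin{lemma}\label{lem:trans}
Let $\eta=\pi^2\lambda^2/p$. For $x>0$ and $x_2\in\R$, we have $|a(x,x_2)-\bar a(x)|\le Ce^{-(p+\eta)x}$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the root mean square in $x_2$. Set $D(x)=\|u(x,\cdot)-\bar u(x)\|$ and $k=\beta(\phi_1+\kappa\phi_\rho)$. On $1/\lambda$-periodic functions of mean zero, convolution with $\phi_t$, $t\ge1$, has norm at most $q=e^{-2\pi^2\lambda^2}$ in $L^2$, and at most $C$ from $L^2$ to $L^\infty$. For $x>0$ it follows that $|a-\bar a|\le Ck*D$ and
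\[
D\le\|f(a)-f(\bar a)\|\le\alpha\|a-\bar a\|\le q\,k*D .
\]
The function $\psi(x)=e^{-(p+\eta)x}$ satisfies $k*\psi=(e^{\pi^2\lambda^2}+o(1))\psi\le\psi/q$. Also $D\le1\le\psi$ for $x\le0$. Hence $(D-\psi)_+\le q\,k*(D-\psi)_+$ on $\R$. Since $\|k\|_1<1$, we get $D\le\psi$, and the claim follows.
\end{proof}

We shall use Landau's theorem \cite[Chapter~II, Theorem~5b]{Widder} in the following form. If $v\ge0$ and the integral $\int_0^\infty e^{\zeta y}v(y)\,dy$ has a finite abscissa of convergence $s_*$, then it has no holomorphic extension to a neighborhood of the real point $s_*$.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
It suffices to show that both sets
\[
T_\pm=\{x>0\mid\pm a(x,x_2)>0\text{ for all }x_2\}
\]
are unbounded.

Suppose that $T_+$ is bounded. Every distant vertical line then contains a point where $a\le0$. By Lemma~\ref{lem:trans}, $v(x)=O(e^{-\eta x})$ as $x\to\infty$. Since $A_0=w*v$ and $w$ has Gaussian tails, $A_0(X)=O(e^{-\eta X})$. This contradicts Lemma~\ref{lem:amp}.iii, because $\zeta_0<\eta$.

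Suppose now that $T_-$ is bounded, and let $X=\sup(T_-\cup\{1/\varepsilon\})$. By continuity of $\bar a$, Lemma~\ref{lem:key} applies at $X$. Together with Lemma~\ref{lem:amp} and $\Re\zeta_1>0$, it gives
\[
\Big|\int_{-\infty}^Xe^{\zeta_1y}g(y)\,dy\Big|\ge|\widetilde A_1(X)|\ge cA_0(X)\ge\frac cp\,e^{-\zeta_0X}.
\]
For $y>X$, the line $\{x_1=y\}$ contains a point where $a\ge0$. So $g(y)\le Ce^{-\eta y}$, by \eqref{eq:gh} and Lemma~\ref{lem:trans}, and
\[
\Big|\int_X^\infty e^{\zeta_1y}g(y)\,dy\Big|\le Cp\,e^{-(\eta-\zeta_0)X}.
\]
Since $(\eta-2\zeta_0)X\ge cp^2$, the second bound is smaller than the first. The function $\mathcal Lg(\zeta)=\int_\R e^{\zeta y}g(y)\,dy$ is thus holomorphic for $-p<\Re\zeta<\eta$, and $\mathcal Lg(\zeta_1)\ne0$.

Let $s_*\in[0,\infty]$ be the abscissa of convergence of $\int_0^\infty e^{\zeta y}v(y)\,dy$. By the definition of $g$, we have $\Delta\,\mathcal Lv=\mathcal Lg$ for $-p<\Re\zeta<\min(s_*,\eta)$. As $\Delta$ does not vanish on $[0,\zeta_0)$, Landau's theorem gives $s_*\ge\zeta_0$. By \eqref{eq:roots}, the identity then holds at $\zeta_1$, so $\mathcal Lg(\zeta_1)=0$. This is a contradiction.
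\end{proof}

\section{Concluding remarks and discussion}\label{s:concl}

For linear and odd response functions, the obstruction found in \cite{TPC24} is that the horizontal stripes extend into the unstimulated region. For nonnegative response functions and $\kappa\rho\ge1$, the obstruction is different: activity does not propagate beyond a fixed distance. The kernels simulated in \cite{TPC22,TPC24} have $\kappa\ge1$ and $\rho\in\{2,25\}$, so Theorems~\ref{thm:A} and~\ref{thm:B} both apply to them.

Theorem~\ref{thm:C} shows that the sign of $f$ alone does not decide the question. Its parameters are extreme, however, and its rings have very small amplitude. We attach no physiological meaning to them.

Three questions remain open. First, Theorem~\ref{thm:A} does not describe the strip of width $R$ along the stimulus, and it does not exclude finitely many stripes there. Remark~\ref{rmk:R} shows that this strip is narrow in a standard example. Second, for non-integer $\rho$ with $\kappa\rho\ge1$, we do not know whether \eqref{eq:white} holds for all $\mu<\mu_c$. Third, the range $\kappa\rho<1$ is not classified for non-integer $\rho$. In particular, we do not know whether the integers are the only ratios for which $f_{0,\alpha}$ fails for every $\kappa$ and every $\mu<\mu_0$.

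\appendix
\section{Complementary results}\label{s:app}

\subsection{An explicit majorant for small variance ratios}

\begin{lemma}\label{lem:small}
If $1<\rho\le2$, then $0.817K_\rho$ is confining.
\end{lemma}

\begin{proof}
Let $N$ have the log-concave profile $\nu(s)=e^{-s}(1-2s/11)_+^2$. We show that the dilation of $0.817K_\rho$ by $1+\tau$ is at most $2.19\,N-1.2\,N*N$. Since $2.19^2<4\cdot1.2$, Lemma~\ref{lem:iter} with $n=2$ then applies.

\emph{Bound on $K_\rho$.} The function $k_\tau$ of \eqref{eq:ktau} satisfies $k_\tau''=\tau^2k_\tau$ and $k_\tau(0)=2$. Its only zero is $s_0=2\tau^{-1}\operatorname{artanh}\tau\le3\log2<2.08$, where its slope is $-(1-\tau^2)\le-8/9$. It is convex before $s_0$ and concave after $s_0$. Using the chord on $[0,s_0]$ and the tangent at $s_0$, we obtain
\[
0.817\,k_\tau(s)\le\ell(s):=\max\{0.786\,(2.08-s),\ 0.72\,(2.08-s)\}.
\]

\emph{Bound on $N*N$.} The mean of the two numbers $|x/2\pm y|^2/2$ is $s/4+|y|^2/2$. By log-concavity, the profile of $N*N(x)=\int N(x/2+y)N(x/2-y)\,dy$ is at most $\int_{s/4}^\infty\nu^2$. Bounding $\log\nu$ by its tangent at $s/4$ shows that this integral is at most $e^{-s}M(s)$, where
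\[
M(s)=\frac{11\,e^{s/2}(1-s/22)^5}{30-s}\quad(s<22),\qquad M(s)=0\quad(s\ge22).
\]

It remains to prove that $\Phi:=\ell+1.2\,M$ is at most $\Psi:=2.19\,(1-2s/11)_+^2$. The logarithmic derivative
\[
\chi(s)=\frac{M'(s)}{M(s)}=\frac12-\frac5{22-s}+\frac1{30-s}
\]
decreases on $[0,22)$. On $[0,8]$ we have $\chi^2\ge\chi(8)^2>0.035>5/196>-\chi'$. So $M$, and hence $\Phi$, is convex there. Direct evaluation gives the following bounds.
\[
\begin{array}{c|cccccc}
s&0&1&2&3&4&8\\\hline
\Phi(s)\le&2.075&1.444&0.859&0.391&-0.006&-0.84\\
\Psi(s)\ge&2.190&1.466&0.886&0.452&0.162&0
\end{array}
\]
On each unit interval in $[0,4]$, $\Phi$ lies below its chord, and $\Psi$ lies at most $2.19/121<0.019$ below its own chord. At the nodes, $\Psi-\Phi\ge0.022$. Hence $\Phi\le\Psi$ on $[0,4]$. On $[4,8]$, convexity gives $\Phi<0$.

On $[8,14]$, the values $M(10)<3.95$ and $\chi(10)=2/15$ give $\Phi\le\ell+4.74\,e^{2(s-10)/15}$. This convex function is less than $-0.4$ at $s=8$ and at $s=14$, so $\Phi<0$ in between. Finally, $\chi(14)<0$, so $\Phi$ decreases on $[14,\infty)$.
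\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{ss:key}

\emph{The case $X=1/\varepsilon$.} The form of $F$ on $(-\infty,0)$ gives $|\int_{-\infty}^0e^{\xi_1y}F|=(1+o(1))A_0(0)$. For $0\le y\le X$, Lemma~\ref{lem:amp}.iii gives
\[
\int_y^Xh=A_0(y)-A_0(X)\le\big(\zeta_0(X-y)+o(1)\big)A_0(0).
\]
Since $e^{r_1y}$ is increasing and $r_1X\to1$, an integration by parts yields
\[
\int_0^Xe^{r_1y}h(y)\,dy\le\Big(\zeta_0\int_0^Xe^{r_1y}dy+o(1)\Big)A_0(0)=\big(b(e-1)+o(1)\big)A_0(0).
\]
As $b(e-1)<0.997$, we get $e^{r_1X}|A_1(X)|\ge0.002\,A_0(0)\ge0.002\,A_0(X)$, as required.

\emph{The case $X\ge1/\varepsilon$ and $\bar a(X)\le0$.} By \eqref{eq:abar}, the bound $Q\le Ce_p$ and Lemma~\ref{lem:amp}.i,
\begin{equation}\label{eq:upper}
p\,P*v(X)\le p\delta\,Q*v(X)\le Cp\delta A_0(X)=o(1)A_0(X).
\end{equation}
We bound the same quantity from below, writing it as $p\int E(X-y)F(y)\,dy$ by \eqref{eq:ren}. The region $y>X-p$ contributes at least $-Cp\,e_p*h(X)\ge-o(1)A_0(X)$. In the region $y\le X-p$ we insert \eqref{eq:poisson}. The term $j=0$ gives $A_0(X-p)\ge A_0(X)$. The terms $j=\pm1$ have total modulus at most
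\[
2|A_1(X)|+2\int_{X-p}^Xh\le2|A_1(X)|+o(1)A_0(X).
\]
For $j\ge2$, each of the terms $\pm j$ has modulus at most
\[
S_j:=e^{-r_jX}A_0(0)+\int_p^Xe^{-r_jt}h(X-t)\,dt .
\]

Fix $j\ge2$. Lemma~\ref{lem:amp}.iii bounds the first term of $S_j$ by $(1+o(1))e^{-(r_j-\zeta_0)/\varepsilon}A_0(X)$. It also gives, for all $t\ge0$,
\[
\Sigma(t):=\int_{X-t}^Xh\le\big((1+o(1))e^{\zeta_0t}-1\big)A_0(X).
\]
The second term of $S_j$ is at most $r_j\int_0^\infty e^{-r_jt}\Sigma(t)\,dt$. By \eqref{eq:rj} and \eqref{eq:roots},
\begin{equation}\label{eq:Sj}
S_j\le\Big(e^{b-j^2}+\frac b{j^2-b}+o(1)\Big)A_0(X).
\end{equation}

To sum over $j$ we need a uniform bound. Items i and iii of Lemma~\ref{lem:amp} give
$\int_{X-(k+1)p}^{X-kp}h\le C\delta e^{\zeta_0kp}A_0(X)$ for all integers $k\ge1$. Since $r_j\ge2\zeta_0$ for $j\ge2$, it follows that
\[
\frac{S_j}{A_0(X)}\le Ce^{-r_j/(2\varepsilon)}+\frac{C\delta}{e^{pr_j/2}-1}\le\frac C{j^2}.
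\]
The last inequality follows from \eqref{eq:rj}, by treating $j\le p^2$ and $j>p^2$ separately. We may therefore sum \eqref{eq:Sj} by dominated convergence. Using $\sum_{j\ge2}(j^2-1)^{-1}=3/4$ and $b\le0.58$, we find
\[
2\sum_{j\ge2}\Big(e^{b-j^2}+\frac b{j^2-b}\Big)\le0.07+0.87=0.94 .
\]
Altogether, $p\,P*v(X)\ge(0.06-o(1))A_0(X)-2|A_1(X)|$. Comparing with \eqref{eq:upper} gives $|A_1(X)|\ge0.02\,A_0(X)$ for large $p$.\qed

\end{document}
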